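\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ao}{\mathbf A}
\newcommand{\reg}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\Oo}{\mathcal O}
\newcommand{\xd}{x^\ddag}
\newcommand{\sbregman}{D^{\mathrm{sym}}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
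\renewcommand{\thecond}{\Alph{cond}}
\numberwithin{equation}{section}

\title{A short proof of the convergence rates\\ for critical point regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Critical point regularization solves an inverse problem by means of critical points of a possibly non-convex Tikhonov functional. Obmann and Haltmeier showed that the discrepancy and the absolute symmetric Bregman distance are of the order of the noise level, given a source condition and a bound on the non-convexity. This note gives a shorter, self-contained proof. One chain of inequalities identifies the limit and bounds the error in data space, and both rates follow directly from that bound. The original proof tacitly assumes that the tolerance function is positive at the limit. We show that the statement is false in general without this assumption, and that the assumption can be omitted for ordinary subgradients and for gradients.
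\end{abstract}

\section{Introduction}

Consider the recovery of a signal $x$ from data $y^\delta$ with $\norm{\Ao x - y^\delta} \leq \delta$, where $\Ao$ is a linear operator without a continuous inverse. Variational regularization does this by minimizing a Tikhonov functional, and convergence rates for its global minimizers are classical \cite{burger2004,scherzer2009}. For non-convex regularizers one can usually compute only critical points. Obmann and Haltmeier proved that these still give a convergent regularization method \cite{obmann2023analysis}, and then obtained the rate $\Oo(\delta)$ for the discrepancy and the absolute symmetric Bregman distance \cite[Theorem~3.1]{obmann2023rates}. Their proof was adapted to equilibrium equations in \cite[Theorem~2.5]{obmann2023equilibrium}. Rates in the same distance for frame-based filtering are given in \cite{ebner2024}.

The proofs in \cite{obmann2023rates,obmann2023equilibrium}, which are the simplest we know of, estimate the discrepancy and the Bregman distance together. They draw on a prior convergence analysis, split the Bregman distance according to its sign, and absorb the resulting terms by Young's inequality. In this note we estimate a different quantity, the error $e$ between the exact data and the image of the regularized solution. For regularization parameter $\alpha$ it satisfies $e(e-\delta) \leq c\alpha e$, and hence $e \leq \delta + c\alpha$. Both rates follow from this bound, with no convergence theorem, sign splitting or absorption.

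The printed statement of \cite[Theorem~3.1]{obmann2023rates} needs one correction. Its non-convexity condition is imposed on a set that is empty when the tolerance function vanishes at the limit. The original proof presupposes that this set is non-empty, and we show that otherwise the rates can fail. We prove the theorem under its original hypotheses whenever the set is non-empty. We also prove it without this proviso for the two kinds of gradient selection named in \cite{obmann2023rates}.

The tools are not new. Testing the optimality condition with the error is standard for convex regularizers, see \cite{burger2007} and \cite[Section~3.1]{benning2023}. It is also used for non-convex estimators in \cite{loh2015}, and for stability with monotone operators in \cite[Theorem~2.8]{obmann2023equilibrium}. Our last step, from the discrepancy to the Bregman distance, is the one used for the converse result \cite[Proposition~3.6]{obmann2023rates}. What we add is a direct proof of the data-space bound from the non-convexity condition, which makes the rest of the earlier argument unnecessary.

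\paragraph{Outline:}
Section~\ref{sec:background} fixes the setting and gives the counterexample. Section~\ref{sec:rates} contains the proof of the rates, the case of vanishing tolerance and a comparison with the earlier proofs. Section~\ref{sec:conclusion} summarizes the results.

\section{Background} \label{sec:background}

Let $\Ao \colon \X \to \Y$ be a bounded linear operator between real Hilbert spaces. We fix a regularizer $\reg \colon \X \to [0,\infty)$ and a tolerance function $\phi \colon \X \to [0,\infty)$.

\subsection{Notation}

We use the terminology of \cite{obmann2023analysis,obmann2023rates}.

\begin{definition}[Gradient selection]
A map $G \colon \X \to \X$ is a gradient selection for $\reg$ with tolerance $\phi$ if
\begin{equation} \label{eq:selection}
\forall x, z \in \X \colon \quad \reg(z) + \ip{G(z), x - z} \leq \reg(x) + \phi(x) \,.
\end{equation}
\end{definition}

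Allowing $\reg$ to take the value $\infty$ adds nothing, since by \eqref{eq:selection} a regularizer that is finite at one point is finite everywhere. We write $\xi \in \partial_0 \reg(z)$ if $\xi$ is an ordinary subgradient, that is, if $\reg(z) + \ip{\xi, x - z} \leq \reg(x)$ for all $x \in \X$.

\begin{definition}[Symmetric Bregman distance]
For $x, z \in \X$ we set
\[
\sbregman_G(x,z) = \ip{G(x) - G(z), x - z} \,.
\]
\end{definition}

This quantity can have either sign. For positive sequences, $\alpha_k \asymp \delta_k$ means that $\alpha_k/\delta_k$ and $\delta_k/\alpha_k$ are bounded.

\subsection{Critical point regularization}

Given data $y_k \in \Y$ and parameters $\alpha_k > 0$, the regularized solutions are elements $x_k \in \X$ with
\begin{equation} \label{eq:critical}
\Ao^*(\Ao x_k - y_k) + \alpha_k G(x_k) = 0 \,.
\end{equation}
This is the critical point equation of $\norm{\Ao(\cdot) - y_k}^2/2 + \alpha_k \reg$ for the selection $G$. Our standing assumption is the following.

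\begin{cond}[Regularizer] \label{cond:A} \hfill
\begin{enumerate}[label=(A\arabic*), leftmargin=3em, topsep=0.5em, itemsep=0em]
\item \label{A1} $\reg$ is weakly sequentially lower semicontinuous.
\item \label{A2} $G$ is a gradient selection for $\reg$ with tolerance $\phi$.
\end{enumerate}
\end{cond}

In \cite{obmann2023rates} the Tikhonov functionals are also assumed to be coercive. We do not need this, because weak convergence of $(x_k)_k$ is a hypothesis of the rates theorem.

\subsection{Example}

In the next example the limit $\xd$ satisfies $G(\xd) \in \ran(\Ao^*)$ and $\phi(\xd) = 0$, and both rates fail.

\begin{example}[Failure for vanishing tolerance] \label{ex:failure}
On $\X = \Y = \ell^2$ let $\Ao$ multiply the $n$-th entry by $1/n$, for $n \geq 1$. Take $\reg = \norm{\cdot}^2/2$, $\xd = (1/n)_n$ and
\[
\phi(x) = \max\{0, \reg(\xd) - \reg(x)\} \,, \qquad
G(z) = \begin{cases} z & \text{if } z \neq \xd \,, \\ 0 & \text{if } z = \xd \,. \end{cases}
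\]
Inequality \eqref{eq:selection} holds by convexity if $z \neq \xd$ and by the choice of $\phi$ if $z = \xd$. Thus Condition~\ref{cond:A} holds, and all Tikhonov functionals are coercive.

Let $y_k = y = \Ao\xd$ and $\alpha_k = \delta_k = k^{-2}$, and set
\[
x_k = \Bigl( \frac{1}{n(1+\delta_k n^2)} \Bigr)_n \,, \qquad \text{so that} \qquad
y - \Ao x_k = \Bigl( \frac{\delta_k}{1+\delta_k n^2} \Bigr)_n \,.
\]
Then $x_k \neq \xd$ solves \eqref{eq:critical}, and $x_k \to \xd$ by dominated convergence. The first $k$ entries of $y - \Ao x_k$ are at least $\delta_k/2$. Together with $G(\xd) = 0$ and \eqref{eq:critical} this gives
\[
\norm{\Ao x_k - y_k} \geq \frac{\sqrt k}{2}\, \delta_k \,, \qquad
\abs{\sbregman_G(x_k,\xd)} = \frac{\norm{\Ao x_k - y}^2}{\alpha_k} \geq \frac{k}{4}\, \delta_k \,.
\]
Neither quantity is $\Oo(\delta_k)$.
\end{example}

\section{Rates in the symmetric Bregman distance} \label{sec:rates}

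From now on we assume Condition~\ref{cond:A}. For $\xd \in \X$ let
\[
\M(\xd) = \bigl\{ z \in \X \colon G(z) \in \ran(\Ao^*) \text{ and } \abs{\reg(z) - \reg(\xd)} < \phi(\xd) \bigr\} \,.
\]

\subsection{Error estimates}

The source condition and the non-convexity condition of \cite{obmann2023rates} read as follows.

\begin{cond}[Convergence rates] \label{cond:B} \hfill
\begin{enumerate}[label=(B\arabic*), leftmargin=3em, topsep=0.5em, itemsep=0em]
\item \label{B1} $G(\xd) = \Ao^* w$ for some $w \in \Y$.
\item \label{B2} There is $c \geq 0$ with $\ip{G(z), \xd - z} \leq c \norm{\Ao(z - \xd)}$ for all $z \in \M(\xd)$.
\end{enumerate}
\end{cond}

Under \ref{B1}, the set $\M(\xd)$ is non-empty exactly if $\phi(\xd) > 0$. In Example~\ref{ex:failure} condition \ref{B2} is therefore vacuous, and all printed hypotheses of \cite[Theorem~3.1]{obmann2023rates} are met. So the assumption $\phi(\xd) > 0$, our only addition to that statement, cannot simply be deleted.

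\begin{theorem}[Convergence rates] \label{thm:rates}
Let $y \in \ran(\Ao)$, $\norm{y_k - y} \leq \delta_k \to 0$ and $\alpha_k \asymp \delta_k$. Suppose that solutions $x_k$ of \eqref{eq:critical} converge weakly to an element $\xd$ that satisfies Condition~\ref{cond:B} and $\phi(\xd) > 0$. Then
\begin{enumerate}[label=(\arabic*), topsep=0.5em, itemsep=0em]
\item \label{rate1} $\norm{\Ao x_k - y_k} = \Oo(\delta_k)$,
\item \label{rate2} $\abs{\sbregman_G(x_k,\xd)} = \Oo(\delta_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e_k = \norm{\Ao x_k - y}$ and $w_k = (y_k - \Ao x_k)/\alpha_k$, so that $G(x_k) = \Ao^* w_k$. For any solution $x$ of $\Ao x = y$, the Cauchy--Schwarz inequality, \eqref{eq:critical} and \eqref{eq:selection} give, in this order,
\begin{equation} \label{eq:chain}
\begin{aligned}
e_k(e_k - \delta_k) &\leq \ip{\Ao x_k - y_k, \Ao x_k - y} \\
&= \alpha_k \ip{G(x_k), x - x_k}
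\leq \alpha_k \bigl( \reg(x) + \phi(x) - \reg(x_k) \bigr) \,.
\end{aligned}
\end{equation}
As $\reg(x_k) \geq 0$ and $\alpha_k, \delta_k \to 0$, this forces $e_k \to 0$. Since $\Ao x_k \rightharpoonup \Ao\xd$, we get $\Ao\xd = y$ and may take $x = \xd$ in \eqref{eq:chain}.

By \ref{A1} and $\phi(\xd) > 0$, we have $\reg(x_k) > \reg(\xd) - \phi(\xd)$ for all large $k$. For these $k$ we claim that
\begin{equation} \label{eq:key}
e_k \leq \delta_k + c\alpha_k \,.
\end{equation}
We may suppose $e_k > \delta_k$. Then the first term of \eqref{eq:chain} is positive, hence so is the last, and therefore $x_k \in \M(\xd)$. Now \ref{B2} bounds the third term by $c\alpha_k e_k$, and division by $e_k$ gives \eqref{eq:key}.

Consequently $\norm{\Ao x_k - y_k} \leq 2\delta_k + c\alpha_k$. This proves \ref{rate1} and shows that $(w_k)_k$ is bounded. By \ref{B1} and \eqref{eq:key},
\[
\abs{\sbregman_G(x_k,\xd)} = \abs{\ip{w_k - w, \Ao x_k - y}} \leq \norm{w_k - w}\, e_k = \Oo(\delta_k) \,. \qedhere
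\]
\end{proof}

\begin{remark}[Explicit constants]
The source condition enters only in the last line, so \ref{rate1} holds without it. With it, the proof gives for all large $k$
\[
\abs{\sbregman_G(x_k,\xd)} \leq \bigl( 2\delta_k/\alpha_k + c + \norm{w} \bigr)(\delta_k + c\alpha_k) \,.
\]
The bound \eqref{eq:key} is sharp. To see this, take $\X = \Y = \R$, $\Ao = 1$, $\reg = \abs{\cdot}$, $G = \operatorname{sign}$ and $\phi = 1$, so that $c = 1$ is admissible. For $y = 1$, $y_k = 1 - \delta_k$ and $\delta_k + \alpha_k < 1$, the solution of \eqref{eq:critical} is $x_k = 1 - \delta_k - \alpha_k$.
\end{remark}

\subsection{Vanishing tolerance}

The examples of gradient selections given in \cite{obmann2023rates} are subgradients of convex regularizers and gradients of differentiable ones. For both, the theorem holds exactly as printed there.

\begin{corollary}[Subgradients and gradients] \label{cor:vanishing}
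Theorem~\ref{thm:rates} holds without the assumption $\phi(\xd) > 0$ in each of the following cases:
\begin{enumerate}[label=(\alph*), topsep=0.5em, itemsep=0em]
\item \label{case:a} $G(\xd) \in \partial_0 \reg(\xd)$, which is automatic if $\phi$ vanishes identically.
\item \label{case:b} $\reg$ is G\^ateaux differentiable and $G = \reg'$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\phi(\xd) = 0$. In case \ref{case:a}, we use \eqref{eq:selection}, the subgradient inequality and \ref{B1} to get, for every $z \in \X$,
\[
\ip{G(z), \xd - z} \leq \reg(\xd) - \reg(z) \leq \ip{G(\xd), \xd - z} \leq \norm{w} \norm{\Ao(z - \xd)} \,.
\]
Hence Theorem~\ref{thm:rates} applies with the tolerance $\phi + 1$ and $c = \norm{w}$.

In case \ref{case:b}, fix $x \in \X$ and let $f(t) = \reg(\xd + t(x - \xd)) - \reg(\xd)$. Inequality \eqref{eq:selection} for the gradient at $\xd + t(x - \xd)$, evaluated at $\xd$, reads $f(t) \leq t f'(t)$. Thus $f(t)/t$ is non-decreasing for $t > 0$, and
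\[
\ip{G(\xd), x - \xd} = f'(0) \leq f(1) = \reg(x) - \reg(\xd) \,.
\]
As $x$ was arbitrary, we are in case \ref{case:a}.
\end{proof}

\subsection{Comparison with earlier proofs}

In \cite{obmann2023rates,obmann2023equilibrium} the second term of \eqref{eq:chain} is bounded from below by $(\norm{\Ao x_k - y_k}^2 - \delta_k^2)/2$, using convexity of the data term. The lower bound $e_k(e_k - \delta_k)$ instead retains the factor $e_k$ that also appears in \ref{B2}, so a division replaces Young's inequality. The Bregman distance is then a single inner product in $\Y$, and its sign plays no role.

\begin{remark}[Membership in $\M(\xd)$]
The proof in \cite{obmann2023rates} refers to \cite{obmann2023analysis} for the assertion that $x_k \in \M(\xd)$ for all large $k$. We need membership only when $e_k > \delta_k$, where it can be read off \eqref{eq:chain}. For the remaining indices it can fail even if $\phi(\xd) > 0$. For instance, on $\ell^2$ let $\Ao = 0$, $y_k = y = 0$, $\reg = \norm{\cdot}^2/2$ and $\phi = 1/2$, with $G(z) = 0$ for $\norm{z} \leq 1$ and $G(z) = z$ otherwise. The standard unit vectors solve \eqref{eq:critical} and converge weakly to $\xd = 0$, but $\M(0)$ is the open unit ball.
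\end{remark}

\begin{remark}[Equilibrium equations]
The same argument proves the sufficiency part of \cite[Theorem~2.5]{obmann2023equilibrium}. In that setting there is no functional $\reg$, the map $G$ is weak-to-weak continuous, and \ref{B2} is imposed on
\[
\{ z \in \X \colon G(z) \in \ran(\Ao^*) \text{ and } \ip{G(z), z - \xd} < \varepsilon \}
\]
for some $\varepsilon > 0$. Omit the last term of \eqref{eq:chain}. The sequences $(x_k)_k$ and $(G(x_k))_k$ converge weakly and so are bounded. Hence the third term tends to zero, which gives $e_k \to 0$ and $\Ao\xd = y$. If $e_k > \delta_k$, the third term with $x = \xd$ is positive, so $x_k$ lies in the above set. Then \eqref{eq:key} and both rates follow as before.
\end{remark}

\section{Conclusion} \label{sec:conclusion}

The convergence rates of Obmann and Haltmeier for exact critical points reduce to the estimate $\norm{\Ao x_k - y} \leq \delta_k + c\alpha_k$, which comes from testing the critical point equation once. The proof uses no earlier result of regularization theory, gives explicit constants, and shows that the discrepancy rate needs no source condition. It covers every gradient selection when $\phi(\xd) > 0$. When $\phi(\xd) = 0$, the rates remain true for ordinary subgradients and gradients, but not for arbitrary selections. The further results of \cite{obmann2023rates} on inexact critical points and near-minimizers are not treated here.

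\end{document}
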